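\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title[Even Bernstein polynomials and fractional programs]
{Even Bernstein polynomials and fractional programs with convex polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives an elementary proof of the theorem of Yang, Jiao, and Lee that a hierarchy of perturbed sum-of-squares relaxations converges to the optimal value of a fractional program with convex polynomial data.
The original proof depends on the Lasserre--Netzer theorem, and through it on the multidimensional moment problem.
We write down the required sum of squares directly, by keeping only the even-index terms of a Bernstein polynomial.
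The hypotheses are unchanged, and the argument also bounds the error at level $r$ by $O(1/r)$.
\end{abstract}

\keywords{Fractional programs; convex polynomials; sums of squares; Bernstein polynomials; high-degree perturbations.}

\maketitle

\section{Introduction}\label{sect:1}

A fractional program asks for the smallest value of a ratio of two functions.
We consider
\begin{equation}\label{FP}
\inf_{x\in K}\frac{f(x)}{g(x)},\qquad
K:=\{x\in\mathbb R^n\mid h_i(x)\leq0,\ i=1,\ldots,m\},\tag{FP}
\end{equation}
where $f,-g,h_1,\ldots,h_m$ are convex polynomials, with $f\geq0$ and $g>0$ on $K$.
There are two classical ways to remove the ratio.
Dinkelbach~\cite{Dinkelbach} passes to the differences $f-\gamma g$, while the Charnes--Cooper transformation~\cite{CC,Schaible} passes to perspective functions.

Yang, Jiao, and Lee~\cite{YJL} take the second route.
Their Lagrange dual requires a polynomial to be nonnegative on $\mathbb R^n$.
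They replace this requirement by a sum-of-squares (SOS) condition with a penalized high-degree perturbation, which gives a hierarchy of semidefinite programs.
Their main theorem \cite[Theorem~4.3]{YJL} says that the hierarchy converges when $K$ is bounded and the Slater condition holds.

The difficult step in their proof is supplied by a theorem of Lasserre and Netzer~\cite{LN}: if $p\geq0$ on $[-1,1]^n$ and $\varepsilon>0$, then $p+\varepsilon(1+\sum_jx_j^{2r})$ is SOS for all large $r$.
The proof in~\cite{LN} uses semidefinite duality, bounds on truncated moment sequences, and Tychonoff's theorem to produce a bounded positive semidefinite sequence.
It then represents this sequence by a measure, using the theorem of Berg, Christensen, and Ressel~\cite{BCR}.

Other approaches to SOS approximation have appeared recently.
Klep, Magron, and Sch\"otz~\cite{KMS} give a short proof of the related perturbation theorem of Lasserre~\cite{Lasserre}, based on the Hahn--Banach theorem and Nussbaum's moment theorem.
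They also obtain an effective version from estimates for a truncated Mehler kernel.
Gribling, de Klerk, and Vera~\cite{GKV} construct SOS approximations on the hypercube from squared approximation kernels, with the aim of improving error bounds.

Our construction is closest to these kernel methods, but it is a finite sum that the binomial theorem evaluates.
For even $N$, the terms of even index in the expansion of $(u+v)^N$ are squares, and twice their sum is $(u+v)^N+(u-v)^N$.
If $u+v=1$ and $u-v=\xi/2$, this equals $1+(\xi/2)^N$.
In the same way, doubling the even terms of a Bernstein polynomial of $p\geq 0$ and deleting the odd ones makes it SOS, and changes it only by monomials with exponentially small coefficients.

Bernstein polynomials have long been used in moment problems; see Hildebrandt~\cite{Hildebrandt}, who uses their coefficientwise convergence on polynomials.
We have not found the restriction to even indices used for SOS approximation.
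The other ingredients are known, and are credited where they occur.

\subsection*{Contributions}
\begin{enumerate}
\item[(i)] We prove \cite[Theorem~4.3]{YJL} under its original hypotheses.
The only results quoted are the separation of convex sets in finite dimension and the fact that a nonnegative polynomial in one variable is SOS.
No measure, integral, moment sequence, or semidefinite duality occurs in the proof.
\item[(ii)] The same proof gives the error bound $O(1/r)$.
\item[(iii)] Separately, we give a short proof of the accompanying duality and extraction result \cite[Theorem~4.4]{YJL}.
\end{enumerate}

Section~\ref{sect:2} fixes notation and proves two standard lemmas.
Section~\ref{sect:3} contains the Bernstein construction, and Section~\ref{sect:4} applies it to problem~\eqref{FP}.
Section~\ref{sect:5} gives concluding remarks.

\section{Preliminaries}\label{sect:2}

\subsection{Convex inequalities}
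We begin with the classical multiplier rule and its usual proof; cf.\ \cite[Section~5.3.2]{Boyd}.

\begin{lemma}\label{lem:mult}
Let $\varphi_0,\ldots,\varphi_m$ be real-valued convex functions on a convex set $X$.
Suppose that some $\hat z\in X$ satisfies $\varphi_i(\hat z)<0$ for all $i\geq1$, and that $\varphi_0(z)\geq0$ whenever $\varphi_i(z)\leq0$ for all $i\geq1$.
Then $\varphi_0+\sum_{i=1}^m\lambda_i\varphi_i\geq0$ on $X$ for some $\lambda\in\mathbb R^m_+$.
\end{lemma}

\begin{proof}
The set
\[
A:=\{a\in\mathbb R^{m+1}\mid \exists\,z\in X \text{ with }\varphi_i(z)<a_i,\ i=0,\ldots,m\}
\]
is nonempty and convex, and $0\notin A$.
By separation, there is $\mu\neq0$ with $\mu^Ta\geq0$ on $A$.
Since $A+\mathbb R^{m+1}_+\subseteq A$, we have $\mu\geq0$.
Letting $a_i\downarrow\varphi_i(z)$ gives $\sum_{i=0}^m\mu_i\varphi_i(z)\geq0$ for all $z\in X$.
The choice $z=\hat z$ excludes $\mu_0=0$, so we may take $\lambda_i:=\mu_i/\mu_0$.
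\end{proof}

\subsection{Real polynomials}
We write $\mathbb R[x]$ for the real polynomials in $x=(x_1,\ldots,x_n)$, and $\Sigma[x]_{2r}$ for those that are SOS and have degree at most $2r$.
For $q=\sum_\alpha q_\alpha x^\alpha$, let $\|q\|_1:=\sum_\alpha|q_\alpha|$.
This norm satisfies $\|pq\|_1\leq\|p\|_1\|q\|_1$.
Put
\[
H_r(x):=1+\sum_{j=1}^nx_j^{2r}.
\]

The next lemma says that $H_r$ absorbs polynomials with small coefficients.
It is a weak form of the SOS version of the arithmetic--geometric mean inequality due to Hurwitz~\cite{Hurwitz}.
The same induction on the variables appears in \cite[Lemma~3]{KMS}.

\begin{lemma}\label{lem:absorb}
If $q\in\mathbb R[x]$ has degree at most $N$ in each variable and $2^nN\leq2r$, then $q+\|q\|_1H_r$ is SOS.
\end{lemma}

\begin{proof}
We show by induction on $k$ that $H_r\pm x^\alpha$ is SOS whenever $x^\alpha$ involves at most $k$ variables and $2^k\max_j\alpha_j\leq2r$.
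This is clear for $k=0$.
For $k\geq1$, write $x^\alpha=ab$, where $a=x_j^{\alpha_j}$ and $b$ involves at most $k-1$ variables.
Then
\[
2(H_r\pm ab)=(a\pm b)^2+(H_r-a^2)+(H_r-b^2).
\]
As $\alpha_j\leq r$, the univariate polynomial $1+x_j^{2r}-x_j^{2\alpha_j}$ is nonnegative, so $H_r-a^2$ is SOS.
The induction hypothesis applies to $H_r-b^2$, which proves the claim.
Now use the case $k=n$ in
$q+\|q\|_1H_r=\sum_\alpha|q_\alpha|\bigl(H_r+\operatorname{sgn}(q_\alpha)x^\alpha\bigr)$.
\end{proof}

\section{The Even Bernstein Construction}\label{sect:3}

Let $\xi$ be a single variable, and set
\[
u(\xi):=\frac{2+\xi}{4},\qquad v(\xi):=\frac{2-\xi}{4},
\]
so that $u+v=1$ and $u-v=\xi/2$.
For an even integer $N\geq2$, define
\[
w_{N,k}:=\bigl(1+(-1)^k\bigr)\binom Nk u^kv^{N-k},\qquad k=0,\ldots,N.
\]
Each $w_{N,k}$ is a square: it is zero for odd $k$, and both exponents are even for even $k$.
Given $p\in\mathbb R[x]$, let $P(z):=p(4z_1-2,\ldots,4z_n-2)$ and
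\begin{equation}\label{eq:sigma}
\sigma_N(x):=\sum_{k\in\{0,\ldots,N\}^n}P(k/N)\prod_{j=1}^nw_{N,k_j}(x_j).
\end{equation}

\begin{proposition}\label{prop}
Let $p\in\mathbb R[x]$ be nonnegative on $[-2,2]^n$.
\begin{enumerate}
\item[\rm(i)] The polynomial $\sigma_N$ is SOS, and $\|p-\sigma_N\|_1=O(1/N)$.
\item[\rm(ii)] For all large $r$, we have $p+\eta_rH_r\in\Sigma[x]_{2r}$ with $0\leq\eta_r=O(1/r)$.
\end{enumerate}
The implied constants depend only on $p$ and $n$.
\end{proposition}

\begin{proof}
(i) Since $P\geq0$ on $[0,1]^n$, every term of~\eqref{eq:sigma} is a square.

Write $(k)_b:=k(k-1)\cdots(k-b+1)$, with $(k)_0:=1$.
For $0\leq b\leq N$, the identity $(k)_b\binom Nk=(N)_b\binom{N-b}{k-b}$ and the binomial theorem give
\begin{align*}
\sum_{k=0}^N(k)_b\,w_{N,k}
&=(N)_b\bigl(u^b(v+u)^{N-b}+(-u)^b(v-u)^{N-b}\bigr)\\
&=(N)_b\,u^b\bigl(1+(\xi/2)^{N-b}\bigr),
\end{align*}
where the last step uses that $N$ is even.
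Fix an integer $a\geq0$ and expand $k^a=\sum_{b=0}^ac_{ab}(k)_b$, with constants $c_{ab}$ and $c_{aa}=1$.
For $N\geq a$ we obtain
\begin{equation}\label{eq:power}
\sum_{k=0}^N\Bigl(\frac kN\Bigr)^aw_{N,k}
=\sum_{b=0}^ac_{ab}\frac{(N)_b}{N^a}\,u^b\bigl(1+(\xi/2)^{N-b}\bigr)
=u^a+O(1/N)
\end{equation}
in the norm $\|\cdot\|_1$.
Indeed, $(N)_b/N^a$ is $1+O(1/N)$ for $b=a$ and $O(1/N)$ for $b<a$, while $\|(\xi/2)^{N-b}\|_1=2^{b-N}$.

Insert $P(z)=\sum_\alpha P_\alpha z^\alpha$ into~\eqref{eq:sigma}.
The sum over $k$ factors, and \eqref{eq:power} and submultiplicativity yield
\[
\sigma_N=\sum_\alpha P_\alpha\prod_{j=1}^n\bigl(u(x_j)^{\alpha_j}+O(1/N)\bigr)
=P\bigl(u(x_1),\ldots,u(x_n)\bigr)+O(1/N).
\]
The main term is $p$, because $4u(x_j)-2=x_j$.

(ii) Take $N:=2\lfloor r/2^n\rfloor$ and $\eta_r:=\|p-\sigma_N\|_1=O(1/r)$.
Then $2^nN\leq2r$, and for large $r$ the polynomial $p-\sigma_N$ has degree at most $N$ in each variable.
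By (i) and Lemma~\ref{lem:absorb},
\[
p+\eta_rH_r=\sigma_N+\bigl((p-\sigma_N)+\|p-\sigma_N\|_1H_r\bigr)
\]
is SOS.
Its degree is at most $2r$ once $2r\geq\deg p$.
\end{proof}

\begin{example}
For $n=1$ and $p=\xi^2$, formula~\eqref{eq:sigma} gives
\[
\sigma_N=\xi^2+\frac{4-\xi^2}{N}
+4\Bigl(1-\frac1N\Bigr)\Bigl(\frac\xi2\Bigr)^{N-2}+\frac4N\Bigl(\frac\xi2\Bigr)^N.
\]
The first two terms form the ordinary Bernstein polynomial of $p$ on $[-2,2]$.
The last two come from the restriction to even indices.
\end{example}

\begin{remark}
The construction also proves the Lasserre--Netzer theorem as stated in Section~\ref{sect:1}, although we do not need it.
With $u,v=(1\pm\xi/R)/2$ and the corresponding affine change in $P$, the proof above works on $[-R,R]^n$ for any fixed $R>1$.
If $p\geq0$ on $[-1,1]^n$, then $p+\varepsilon/2\geq0$ on some such cube.
Hence $p+\varepsilon/2+(\varepsilon/2)H_r$ is SOS for large $r$, and adding $(\varepsilon/2)(H_r-1)$ shows that $p+\varepsilon H_r$ is SOS.
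\end{remark}

\section{Convergence of the Hierarchy via the Even Bernstein Construction}\label{sect:4}

We now return to problem~\eqref{FP}, in the setting of~\cite{YJL}.
Let $f,-g,h_1,\ldots,h_m$ be convex polynomials of degree at most $2d$, where $d\geq1$.
The assumptions are the following.
\begin{itemize}
\item[\textbf{(A1)}] $K\neq\emptyset$.
\item[\textbf{(A2)}] $f\geq0$ and $g>0$ on $K$.
\item[\textbf{(A3)}] $K$ is bounded.
\end{itemize}
The \emph{Slater condition} asks for a point $\hat x$ with $h_i(\hat x)<0$ for all $i$.
Fix any constants $L>\max_{x\in K}\|x\|$ and $C>2/\min_{x\in K}g(x)$, where $\|\cdot\|$ is the Euclidean norm, and let
\[
\Theta_r(x):=\sum_{j=1}^n(x_j/L)^{2r}.
\]
On $K$ we have $\Theta_r(x)\leq\|x\|^2/L^2<1$.

The Lagrange dual considered in~\cite{YJL} is
\begin{equation}\label{LD}
\sup_{\lambda\in\mathbb R^m_+,\ \gamma\geq0}
\Bigl\{\gamma\Bigm| f+\sum_{i=1}^m\lambda_ih_i-\gamma g\geq0\text{ on }\mathbb R^n\Bigr\},\tag{LD}
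\end{equation}
and the relaxation of level $r\geq d$ is
\begin{align}
\sup_{\lambda\in\mathbb R^m_+,\ \gamma,\eta\geq0}\quad&\gamma-C\eta\label{Dr}\tag{${\rm D}_r$}\\
{\rm s.t.}\qquad&f+\sum_{i=1}^m\lambda_ih_i-\gamma g+\eta(1+\Theta_r)\in\Sigma[x]_{2r}.\notag
\end{align}
The following is \cite[Theorem~4.3]{YJL}, together with a rate.

\begin{theorem}\label{thm:main}
Under {\bf (A1)--(A3)} and the Slater condition,
\[
\lim_{r\to\infty}\sup\eqref{Dr}=\max\eqref{LD}=\inf\eqref{FP}.
\]
More precisely, $\inf\eqref{FP}-\sup\eqref{Dr}$ is nonnegative for all $r\geq d$ and is $O(1/r)$ as $r\to\infty$.
\end{theorem}

\begin{proof}
Let $\rho:=\inf\eqref{FP}$, so that $0\leq\rho<\infty$.
If $(\lambda,\gamma,\eta)$ is feasible for~\eqref{Dr}, then $f-\gamma g+2\eta\geq0$ on $K$, and hence
\[
\frac{f(x)}{g(x)}\geq\gamma-\frac{2\eta}{g(x)}\geq\gamma-C\eta,\qquad x\in K.
\]
Thus $\sup\eqref{Dr}\leq\rho$.
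The same computation with $\eta=0$ gives $\sup\eqref{LD}\leq\rho$.

The polynomial $f-\rho g$ is convex on $\mathbb R^n$ and nonnegative on $K$.
Lemma~\ref{lem:mult} provides $\lambda\in\mathbb R^m_+$ with
\[
\Phi:=f+\sum_{i=1}^m\lambda_ih_i-\rho g\geq0\quad\text{on }\mathbb R^n.
\]
Hence $(\lambda,\rho)$ is feasible for~\eqref{LD}, and $\max\eqref{LD}=\rho$.

Apply Proposition~\ref{prop}(ii) to $p(x):=\Phi(Lx)$, and then replace $x$ by $x/L$.
For all large $r$ this gives $\Phi+\eta_r(1+\Theta_r)\in\Sigma[x]_{2r}$ with $0\leq\eta_r=O(1/r)$.
So $(\lambda,\rho,\eta_r)$ is feasible for~\eqref{Dr}, and
\[
\rho-C\eta_r\leq\sup\eqref{Dr}\leq\rho.\qedhere
\]
\end{proof}

\begin{remark}
The upper bound and the final comparison are as in~\cite{YJL}, and perturbing the Lagrangian of a convex program goes back to \cite[Section~4]{Lasserre}.
Applying the multiplier rule to Dinkelbach's function $f-\rho g$ makes the Charnes--Cooper reformulation unnecessary.
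Its value is recovered at once.
In the variables $x=s/t$ and $t$, it minimizes $tf(x)$ over $x\in K$ and $t\geq1/g(x)$, and this infimum is $\rho$ because $f\geq0$ on $K$.
\end{remark}

\subsection{Duality and solution extraction}
The proof of the main theorem is complete, and does not depend on this subsection.
Here we reprove its companion \cite[Theorem~4.4]{YJL}.

Let $\mathbb N^n_r$ be the set of multi-indices of total degree at most $r$, and let $e_1,\ldots,e_n$ be the unit vectors.
For $y=(y_\alpha)_{\alpha\in\mathbb N^n_{2r}}$, put $L_y(q):=\sum_\alpha q_\alpha y_\alpha$ and $\mathbf M_r(y):=(y_{\alpha+\beta})_{\alpha,\beta\in\mathbb N^n_r}$.
The dual of~\eqref{Dr} is
\begin{align}
\inf_y\quad&L_y(f)\label{Qr}\tag{${\rm Q}_r$}\\
{\rm s.t.}\quad&L_y(h_i)\leq0,\quad i=1,\ldots,m,\notag\\
&L_y(g)\geq1,\quad L_y(1+\Theta_r)\leq C,\quad\mathbf M_r(y)\succeq0.\notag
\end{align}
The set $X:=\{y\mid\mathbf M_r(y)\succeq0\}$ is the dual cone of $\Sigma[x]_{2r}$.
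We use the standard fact that $\Sigma[x]_{2r}$ is closed \cite[Corollary~3.34]{Laurent}.
It implies that a polynomial $q$ of degree at most $2r$ is SOS if $L_y(q)\geq0$ for all $y\in X$.
Since we apply Lemma~\ref{lem:mult} on $X$, we do not need the positive definite moment matrix constructed in~\cite{YJL}.

\begin{theorem}\label{thm:dual}
Under the hypotheses of Theorem~\ref{thm:main}, $\max\eqref{Dr}=\min\eqref{Qr}$ for every $r\geq d$.
If $\bar y$ solves~\eqref{Qr}, $\bar y_0\neq0$, and $\operatorname{rank}\mathbf M_r(\bar y)=1$, then $\bar x:=(\bar y_{e_1},\ldots,\bar y_{e_n})/\bar y_0$ solves~\eqref{FP}.
\end{theorem}

\begin{proof}
Choose $\tau$ with $1/g(\hat x)<\tau<C/2$.
The vector $(\tau\hat x^\alpha)_\alpha$ lies in $X$ and satisfies all scalar constraints of~\eqref{Qr} strictly.

Next we bound the feasible set; cf.\ \cite[Lemmas~4.1--4.3]{LN}.
Let $y$ be feasible.
Among the $\beta\in\mathbb N^n_r$ maximizing $y_{2\beta}$, take one of largest Euclidean norm.
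If $\beta\notin\{0,re_1,\ldots,re_n\}$, then $\beta\pm\delta\in\mathbb N^n_r$ for some nonzero $\delta$ of the form $e_i-e_j$ or $e_j$.
From $L_y((x^{\beta+\delta}-x^{\beta-\delta})^2)\geq0$ we get
\[
2y_{2\beta}\leq y_{2(\beta+\delta)}+y_{2(\beta-\delta)}.
\]
So both $\beta\pm\delta$ are maximizers, and one of them has larger norm, a contradiction.
The constraint $L_y(1+\Theta_r)\leq C$ therefore bounds the diagonal of $\mathbf M_r(y)\succeq0$, and hence all its entries, by $C\max\{1,L^{2r}\}$.
Thus \eqref{Qr} attains a finite minimum $\rho_r$.

By Lemma~\ref{lem:mult}, there are $\lambda\in\mathbb R^m_+$ and $\gamma,\eta\geq0$ such that
\[
L_y\Bigl(f+\sum_{i=1}^m\lambda_ih_i-\gamma g+\eta(1+\Theta_r)\Bigr)+\gamma-C\eta\geq\rho_r,\qquad y\in X.
\]
Scaling $y$ shows that the first term is nonnegative on $X$, so $(\lambda,\gamma,\eta)$ is feasible for~\eqref{Dr}.
Taking $y=0$ gives $\gamma-C\eta\geq\rho_r$.
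Conversely, for any feasible $y$ and $(\lambda,\gamma,\eta)$, applying $L_y$ to the SOS constraint gives $\gamma-C\eta\leq L_y(f)$.
Hence $\max\eqref{Dr}=\rho_r$.

Finally, let $\bar y$ be as in the statement.
Then $\bar y_0>0$, and the rank condition gives $\bar y_0\bar y_{\alpha+\beta}=\bar y_\alpha\bar y_\beta$ for $\alpha,\beta\in\mathbb N^n_r$.
By induction on the degree, $\bar y_\alpha=\bar y_0\bar x^\alpha$ for all $\alpha\in\mathbb N^n_{2r}$.
The constraints now imply $\bar x\in K$ and $\bar y_0g(\bar x)\geq1$.
Therefore
\[
\frac{f(\bar x)}{g(\bar x)}\leq\bar y_0f(\bar x)=\rho_r=\max\eqref{Dr}\leq\inf\eqref{FP}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sect:5}

The convergence theorem of Yang, Jiao, and Lee follows from the multiplier rule, the explicit sum of squares~\eqref{eq:sigma}, and repeated completion of squares.
The rate $O(1/r)$ is a by-product.
We chose the estimates for brevity, and do not claim that this rate or the factor $2^n$ in Lemma~\ref{lem:absorb} is optimal.

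\small
\begin{thebibliography}{99}

\bibitem{BCR}
C.~Berg, J.~P.~R. Christensen, and P.~Ressel.
\newblock Positive definite functions on abelian semigroups.
\newblock {\em Math. Ann.}, 223:253--274, 1976.

\bibitem{Boyd}
S.~Boyd and L.~Vandenberghe.
\newblock {\em Convex Optimization}.
\newblock Cambridge University Press, 2004.

\bibitem{CC}
A.~Charnes and W.~W. Cooper.
\newblock Programming with linear fractional functionals.
\newblock {\em Naval Res. Logist. Quart.}, 9:181--186, 1962.

\bibitem{Dinkelbach}
W.~Dinkelbach.
\newblock On nonlinear fractional programming.
\newblock {\em Management Sci.}, 13(7):492--498, 1967.

\bibitem{GKV}
S.~Gribling, E.~de~Klerk, and J.~C. Vera.
\newblock Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies.
\newblock arXiv:2605.31496, 2026.

\bibitem{Hildebrandt}
T.~H. Hildebrandt.
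\newblock On the moment problem for a finite interval.
\newblock {\em Bull. Amer. Math. Soc.}, 38(4):269--270, 1932.

\bibitem{Hurwitz}
A.~Hurwitz.
\newblock \"Uber den Vergleich des arithmetischen und des geometrischen Mittels.
\newblock {\em J. Reine Angew. Math.}, 108:266--268, 1891.

\bibitem{KMS}
I.~Klep, V.~Magron, and M.~Sch\"otz.
\newblock The effective Lasserre's perturbative Positivstellensatz.
\newblock arXiv:2603.13954, 2026.

\bibitem{Lasserre}
J.-B. Lasserre.
\newblock A sum of squares approximation of nonnegative polynomials.
\newblock {\em SIAM J. Optim.}, 16:751--765, 2006.

\bibitem{LN}
J.-B. Lasserre and T.~Netzer.
\newblock SOS approximations of nonnegative polynomials via simple high degree perturbations.
\newblock {\em Math. Z.}, 256(1):99--112, 2007.

\bibitem{Laurent}
M.~Laurent.
\newblock Sums of squares, moment matrices and optimization over polynomials.
\newblock In {\em Emerging Applications of Algebraic Geometry}, volume 149 of {\em IMA Vol. Math. Appl.}, pages 157--270. Springer, 2009.

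\bibitem{Schaible}
S.~Schaible.
\newblock Parameter-free convex equivalent and dual programs of fractional programming problems.
\newblock {\em Z. Operations Res. Ser. A-B}, 18:A187--A196, 1974.

\bibitem{YJL}
C.~Yang, L.~Jiao, and J.~H. Lee.
\newblock The Charnes--Cooper transformation and fractional programs with convex polynomials.
\newblock arXiv preprint, October 2025.

\end{thebibliography}

\end{document}
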